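\documentclass[10pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{GO-PCA: Exact Distributed Principal Component Analysis in a Single Loop with a Gap-Oblivious Step Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies principal component analysis (PCA) of samples stored at the nodes of a network, when each iteration may use only one round of communication. For this setting, Gang and Bajwa proposed FAST-PCA and stated a linear rate that amounts to $O(K^2\kappa^2\gamma^{-2}\log(1/\epsilon))$ rounds for $K$ eigenvectors. Here $\kappa$ is the inverse relative eigengap and $\gamma$ is the spectral gap of the network. Their step size is proportional to the eigengap. We propose a variant, \emph{GO-PCA (Gap-Oblivious PCA)}, whose messages are half as long and whose step size depends on neither the eigengap nor $K$. From a random start it converges almost surely to the leading eigenvectors, at a rate that amounts to $O(\kappa\gamma^{-1/2}\log(1/\epsilon))$ rounds. Repeated eigenvalues are allowed. We also prove a non-asymptotic bound with only logarithmic dependence on the dimension. Finally, we determine up to a constant the best rate of FAST-PCA itself for one eigenvector, and we show that the condition on the starting point in its convergence theorem is insufficient.
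\end{abstract}

\section{Introduction}
Principal component analysis (PCA) replaces high-dimensional samples by their coordinates along the leading eigenvectors of the covariance matrix. Any basis of the span of these eigenvectors compresses the data equally well, but the eigenvectors also make the new features uncorrelated. When the samples belong to devices that can only talk to their neighbors, the eigenvectors have to be computed without forming the covariance matrix anywhere.

Iterative methods for this task are of two kinds. Methods with two time scales imitate a centralized algorithm, and they run an inner consensus loop after every matrix product. Single-loop methods exchange messages once per product and accept that the nodes disagree. They are simpler to run but harder to analyze. The problem is non-convex, and the error caused by disagreement can be much larger than both the eigengap and the initial overlap with the desired eigenvector. This paper shows that the error need not be made smaller than either quantity.

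\subsection{Relation to Prior Work}
Let $L$ bound the norms of the local covariance matrices, let $\Delta$ be the smallest relevant eigengap, and put $\kappa=L/\Delta$. Let $\gamma=1-\beta$ be the spectral gap of the weight matrix. The round counts in this subsection take $L$ to be comparable to the leading eigenvalues.

The closest work is FAST-PCA, due to Gang and Bajwa~\cite{fastpca}. It combines Krasulina's update~\cite{krasulina}, deflation in the manner of Sanger~\cite{sanger}, and gradient tracking~\cite{quli}. Theorems~2 and~3 of~\cite{fastpca} state exact linear convergence when the leading eigenvalues are distinct and
\begin{equation}\label{eq:old}
\alpha<\frac{\min_{k\le K}(\lambda_k'-\lambda_{k+1}')}{(K+5)(K+6)}\Big(\frac{1-\beta}{9\lambda_1'}\Big)^2,
\end{equation}
where $\alpha$ is the step size and the $\lambda_k'$ are the eigenvalues of the sum of the local matrices. Other single-loop methods come with local linear rates~\cite{picard,drfgt} or with guarantees of approximate stationarity~\cite{drfgt,plados}.

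Among methods with an inner loop, DeEPCA~\cite{deepca} converges linearly, with $O(\gamma^{-1/2}\log(d\kappa))$ rounds per power iteration in dimension $d$. The recent method ADePM~\cite{adepm} reduces the dependence on $\kappa$ to $\sqrt\kappa$. For this it needs a number that lies inside the eigengap, and its round count is quadratic in $\log(1/\epsilon)$. Table~\ref{tab} compares these bounds with ours.

Several of our tools have precedents in optimization. Step sizes proportional to $\gamma$ for gradient tracking appear in~\cite{koloskova,alghunaim}. Our communication step combines an accumulated disagreement term, as in EXTRA~\cite{extra}, with momentum, as in accelerated gossip~\cite{liumorse}. A factor $\gamma^{-1/2}$ without an inner loop was obtained for strongly convex problems in~\cite{ogt}. Almost sure avoidance of saddle points is known for gradient descent~\cite{lee} and for gradient tracking with a random network state~\cite{daneshmand}. Those results do not apply here, because our local updates are not gradients of smooth functions and all nodes share one starting point. They also give no bound on the escape time, which can be exponential in general~\cite{du}. The idea of comparing nearby trajectories to show that the set of bad starting points is thin comes from~\cite{jin}.

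\begin{table}[t]
\centering
\caption{Rounds needed for error $\epsilon$ when $K=1$ and $L=O(\lambda_1)$, up to constants. Here $\Lambda=\log(2d\kappa)$.}\label{tab}
\begin{tabular}{llll}
\hline
Method & Rounds & Inner loop & Spectral information besides $L$\\
\hline
FAST-PCA, as stated in~\cite{fastpca} & $\kappa^2\gamma^{-2}\log(1/\epsilon)$ & no & $\Delta$\\
DeEPCA~\cite{deepca} & $\kappa\gamma^{-1/2}\Lambda\,(\Lambda+\log(1/\epsilon))$ & yes & $\log\kappa$\\
ADePM~\cite{adepm} & $\kappa^{1/2}\gamma^{-1/2}(\Lambda+\log(1/\epsilon))^2$ & yes & $\lambda_2$ to within a fraction of $\Delta$\\
GO-PCA, Theorem~\ref{thm:rate} (as $\epsilon\to0$) & $\kappa\gamma^{-1/2}\log(1/\epsilon)$ & no & none\\
GO-PCA, Theorem~\ref{thm:finite} & $\kappa\gamma^{-1/2}\sqrt\Lambda\,(\Lambda+\log(1/\epsilon))$ & no & $\log\kappa$\\
\hline
\end{tabular}
\end{table}

\subsection{Our Contributions}
We propose \emph{Gap-Oblivious PCA} (GO-PCA) and prove the following.
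\begin{enumerate}
\item For every $\alpha\le\sqrt\gamma/(3072L)$, all nodes converge almost surely to $K$ leading orthonormal eigenvectors, with error $O((1-\alpha\Delta/2)^t)$ (Theorem~\ref{thm:rate}). This improves the factor $K^2\kappa^2\gamma^{-2}$ of~\cite{fastpca} to $\kappa\gamma^{-1/2}$. To our knowledge, it is the first guarantee of global linear convergence for distributed PCA in which no parameter depends on the eigengap.
\item With a step size smaller by the square root of a logarithm, and with the columns started at staggered times, we bound the total number of rounds from a random start (Theorem~\ref{thm:finite}).
\item Both theorems also hold with the gradient-tracking step of FAST-PCA, with $\gamma$ in place of $\sqrt\gamma$. For $K=1$ this is FAST-PCA unchanged, and we show that the resulting factor $\kappa/\gamma$ is its best possible worst-case rate. We also give a counterexample to the convergence theorem of~\cite{fastpca} as literally stated.
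\end{enumerate}
For $K=1$ and $L=O(\lambda_1)$, our linear rate per round is better than the bound for DeEPCA by a factor $\log(d\kappa)$, although we use no inner loop. We do not improve on inner-loop methods in every regime. ADePM depends more mildly on $\kappa$. Both DeEPCA and ADePM, which estimate a subspace, need only the gap $\lambda_K-\lambda_{K+1}$ and depend logarithmically on $L/\lambda_K$.

\subsection{Notation and Organization}
We write $|x|$ for the Euclidean norm and $\|B\|$ for the spectral norm. For a stack $z=(z_1,\dots,z_M)$ of vectors, $\|z\|=(M^{-1}\sum_i|z_i|^2)^{1/2}$, and $M\times M$ matrices act on the node index. Put $[x]=x/|x|$ for $x\ne0$, $[0]=0$, and $\Pi(x)=I-[x][x]^\T$. For $y\neq0$ we have the elementary bounds
\begin{equation}\label{eq:unit}
\|\Pi(x)-\Pi(y)\|\le|[x]-[y]|\le 2|x-y|/|y|.
\end{equation}
The symbol $\lesssim$ hides absolute constants. In $O(\rho^t)$, the constant may depend on the problem and on the starting point.

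Section~\ref{sec:problem} states the problem and Section~\ref{sec:algo} the algorithm. Section~\ref{sec:analysis} contains the convergence analysis, Section~\ref{sec:examples} the examples concerning FAST-PCA, and Section~\ref{sec:conc} the conclusion. The lemmas are proved in the appendices.

\section{Problem Description}\label{sec:problem}
Node $i\in\{1,\dots,M\}$ holds a symmetric matrix $C_i\in\R^{d\times d}$ with $0\preceq C_i\preceq LI$. The global covariance matrix $C=M^{-1}\sum_iC_i$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and we set $\lambda_{d+1}=0$. Assume $\lambda_K>0$. The nodes must agree on orthonormal vectors $q_1,\dots,q_K$ with $Cq_k=\lambda_kq_k$. Eigenvalues may be repeated, and we define
\[
\Delta=\min_{k\le K}\big(\lambda_k-\max\{\lambda_l:\lambda_l<\lambda_k\}\big)\in(0,L],\qquad \kappa=L/\Delta .
\]
If $\lambda_1>\dots>\lambda_{K+1}$, then $\Delta$ is the usual smallest gap.

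Communication uses a symmetric doubly stochastic matrix $W=[w_{ij}]$, with $w_{ij}=0$ unless $i=j$ or $i$ and $j$ are neighbors. We assume $\beta=\|W-\one\one^\T/M\|<1$ and write $\gamma=1-\beta$. As in~\cite{fastpca}, the nodes start from a common matrix, which a shared random seed can provide.

\section{Proposed Algorithm: GO-PCA}\label{sec:algo}
Let $x_{i,k}^{(t)}$ be the estimate of the $k$th eigenvector at node $i$. GO-PCA differs from FAST-PCA in its pseudo-gradient and in its communication step. The pseudo-gradient is
\begin{equation}\label{eq:pg}
h_{i,k}^{(t)}=\Pi(x_{i,k}^{(t)})\,\Pi(x_{i,k-1}^{(t)})\cdots\Pi(x_{i,1}^{(t)})\,C_i\,x_{i,k}^{(t)}.
\end{equation}
FAST-PCA subtracts the same $k$ directions simultaneously, as in classical Gram--Schmidt. In~\eqref{eq:pg} they are removed one after another, as in modified Gram--Schmidt. The cost is the same, and the two coincide for $k=1$. The advantages of~\eqref{eq:pg} are that the product of projections has norm at most one for every $k$, and that $h_{i,k}^{(t)}$ is orthogonal to $x_{i,k}^{(t)}$.

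The communication step is given in Algorithm~\ref{alg}. Each node keeps a sum and a discounted sum of its past disagreements with its neighbors, and it transmits only its estimates. The delay $T_0$ is optional and is needed only for Theorem~\ref{thm:finite} with $K\ge2$.

\begin{algorithm}[ht]
\caption{Gap-Oblivious PCA (GO-PCA)}\label{alg}
\textbf{Input:} $C_1,\dots,C_M$, $W$, $\alpha>0$, $K$, an integer $T_0\ge0$; set $\mu=1-\sqrt\gamma/2$\\
\textbf{Initialize:} draw $K$ independent $\mathcal N(0,I_d)$ vectors; every node sets $x_{i,k}^{(0)}$ to the $k$th one, and $y_{i,k}^{(0)}=z_{i,k}^{(0)}=0$
\begin{algorithmic}
\For{$t=0,1,\dots$, at every node $i$ and for all $k\le K$}
\State Send $x_{i,k}^{(t)}$ to the neighbors and form $a_{i,k}^{(t)}=\frac14\big(x_{i,k}^{(t)}-\sum_jw_{ij}x_{j,k}^{(t)}\big)$
\State Compute $h_{i,k}^{(t)}$ by~\eqref{eq:pg} if $t\ge(k-1)T_0$, and set $h_{i,k}^{(t)}=0$ otherwise
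\State $y_{i,k}^{(t+1)}=y_{i,k}^{(t)}+a_{i,k}^{(t)}$, \quad $z_{i,k}^{(t+1)}=\mu z_{i,k}^{(t)}+a_{i,k}^{(t)}$
\State $x_{i,k}^{(t+1)}=x_{i,k}^{(t)}+\alpha h_{i,k}^{(t)}-y_{i,k}^{(t+1)}-z_{i,k}^{(t+1)}$
\EndFor
\end{algorithmic}
\textbf{Return:} $[x_{i,1}^{(t)}],\dots,[x_{i,K}^{(t)}]$ at node $i$
\end{algorithm}

For comparison, FAST-PCA transmits two vectors per column. With $\tilde W=(I+W)/2$, its step in stacked form is
\begin{equation}\label{eq:gt}
x^{(t+1)}=\tilde Wx^{(t)}+\alpha s^{(t)},\qquad s^{(t+1)}=\tilde Ws^{(t)}+h^{(t+1)}-h^{(t)},\qquad s^{(0)}=h^{(0)}.
\end{equation}
Both steps are linear maps from the inputs $h^{(0)},h^{(1)},\dots$ to the iterates, and the analysis uses only the following property. For one column, write $x_t=M^{-1}\sum_ix_i^{(t)}$ for the average and $v_i^{(t)}=x_i^{(t)}-x_t$ for the disagreement.

\begin{definition}\label{def}
A communication step has \emph{mixing constant} $\chi=\Gamma\tau$, where $\Gamma,\tau\ge1$, if there are $M\times M$ matrices $\Phi_{t,s}$ such that, for every common starting point and all inputs,
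\[
x_{t+1}=x_t+\frac\alpha M\sum_ih_i^{(t)},\qquad v^{(t)}=\alpha\sum_{s<t}\Phi_{t,s}h^{(s)},
\]
and if, with $\sigma=1-1/\tau$ and $\Psi_{t,s}=\sum_{r=s}^{t-1}\Phi_{t,r}$,
\[
\|\Phi_{t,s}\|\le\Gamma\sigma^{t-1-s},\qquad\|\Psi_{t,s}\|\le\Gamma\tau\sigma^{t-s}.
\]
\end{definition}

\begin{lemma}\label{lem:mix}
(a) The step of Algorithm~\ref{alg} has mixing constant $48/\sqrt\gamma$. (b) The step~\eqref{eq:gt} has mixing constant $8/\gamma$. (c) If $W$ in~\eqref{eq:gt} is replaced by a sequence of doubly stochastic, possibly nonsymmetric matrices with $\|W_t-\one\one^\T/M\|\le\beta$, then the step has mixing constant $32/\gamma^2$.
\end{lemma}

The proof is in Appendix~\ref{app:mix}. The order in (a) cannot be improved with one round per iteration. To see this, take a path with $M=4n$ nodes and weights $1/3$ on its edges, so that $\gamma=\Theta(M^{-2})$. Give the constant input $1$ to the first half of the nodes and $0$ to the others. At time $n$ the last $n$ nodes have not moved, while the average has moved by $\alpha n/2$. Hence $\alpha\chi\ge\|v^{(n)}\|\ge\alpha M/16$.

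\section{Convergence Analysis}\label{sec:analysis}
We first study Krasulina's method with errors that are small relative to its own update. We then show that the network average follows such a recursion, and finally bound the time it spends away from the leading eigenvectors. For a matrix $B$, let $f_B(x)=\Pi(x)Bx$.

\subsection{Auxiliary Result}
Let $G$ be symmetric with $0\preceq G\preceq LI$. Given nonzero vectors $x_t$, put
\[
u_t=[x_t],\qquad \phi_t=u_t^\T Gu_t,\qquad g_t=f_G(u_t)=(G-\phi_tI)u_t .
\]
Let $\nu$ be an eigenvalue of $G$ at distance at least $\delta$ from all eigenvalues different from $\nu$. Expanding $u_t$ in an eigenbasis gives $|(G-\nu I)u_t|^2\ge\delta|\nu-\phi_t|$. The left side equals $|g_t|^2+(\nu-\phi_t)^2$, so
\begin{equation}\label{eq:pl}
|g_t|^2\ge\tfrac67\,\delta\,|\nu-\phi_t|\qquad\text{whenever }|\nu-\phi_t|\le\delta/7 .
\end{equation}

\begin{theorem}\label{thm:aux}
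Suppose $\alpha L\le1/64$, $x_0\neq0$, $|x_{t+1}-x_t|\le|x_t|/8$, and
\[
x_{t+1}=x_t+\alpha\big(f_G(x_t)+e_t\big),\qquad |e_t|\le\big(|g_t|/80+\omega_t\big)|x_t|
\]
with $\omega_t\ge0$. Then
\begin{equation}\label{eq:ascent}
\phi_{t+1}-\phi_t\ge1.4\,\alpha|g_t|^2-14\,\alpha\omega_t^2 .
\end{equation}
If $\omega_t=O(\rho^t)$ for some $\rho<1$, then $x_t$ converges to a nonzero eigenvector $x_\infty$ of $G$. If its eigenvalue is at distance at least $\delta\in(0,L]$ from all different eigenvalues, then $|g_t|$ and $|x_t-x_\infty|$ are $O(\max\{\rho,1-\alpha\delta/2\}^t)$.
\end{theorem}

\begin{proof}
Put $r=g_t+e_t/|x_t|$. Then
\[
\phi_{t+1}-\phi_t=\alpha\,\frac{2r^\T g_t+\alpha r^\T(G-\phi_tI)r}{|u_t+\alpha r|^2}.
\]
We have $2r^\T g_t\ge(2-\frac1{40}-\frac1{10})|g_t|^2-10\omega_t^2$ and $\alpha L|r|^2\le\frac1{32}\big((\frac{81}{80})^2|g_t|^2+\omega_t^2\big)$. So the numerator is at least $1.8|g_t|^2-10.1\omega_t^2$. The denominator lies between $(7/8)^2$ and $(9/8)^2$, which proves~\eqref{eq:ascent}.

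Now let $\omega_t=O(\rho^t)$. The sequence $\phi_t+14\alpha\sum_{s<t}\omega_s^2$ is bounded and nondecreasing. Hence $\phi_t$ has a limit $\nu$, and $g_t\to0$. Since $\phi_t$ is within $|g_t|$ of the spectrum, $\nu$ is an eigenvalue. Choose $\delta$ for it as in the statement, increase $\rho$ if necessary so that $\rho\ge1-\alpha\delta/2$, and put $D_t=\nu-\phi_t$. For large $t$, \eqref{eq:pl} and~\eqref{eq:ascent} give
\begin{equation}\label{eq:contract}
D_{t+1}\le(1-1.2\,\alpha\delta)D_t+14\,\alpha\omega_t^2 .
\end{equation}
Also $D_t\ge-14\alpha\sum_{s\ge t}\omega_s^2$. Since $\rho^2\ge1-\alpha\delta$, it follows that $|D_t|=O(\rho^{2t})$, and then~\eqref{eq:ascent} gives $|g_t|=O(\rho^t)$. Therefore $|x_{t+1}-x_t|/|x_t|=O(\rho^t)$. These relative increments are summable, so $x_t$ converges at this rate to some $x_\infty\ne0$, and $f_G(x_\infty)=0$.
\end{proof}

\subsection{Analysis of GO-PCA}
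From now on the communication step is any step with mixing constant $\chi=\Gamma\tau$. We put $\ell=4L$ and fix $\theta$ such that
\begin{equation}\label{eq:theta}
\alpha\ell\chi\le\theta\le\tfrac1{16},\qquad\text{and we write}\qquad\varsigma=1-\frac1{4\tau},\qquad\rho=1-\frac{\alpha\Delta}2 .
\end{equation}
Note that $\alpha\ell\le\alpha\ell\Gamma\le\theta/\tau$, $3\theta^2<1/80$, and $\rho-\varsigma\ge1/(8\tau)$.

For $x\ne0$, let $J_B(x)$ be the Jacobian of $f_B$. Let $J_B(0)$ denote the map $f_B$ itself. Since $f_B(cx)=cf_B(x)$ for all real $c$, this is the directional derivative at $0$. Both $f_B$ and $J_B$ are linear in $B$.

\begin{lemma}\label{lem:lip}
The maps $f_B$ and $J_B(x)$ are $4\|B\|$-Lipschitz. For $y\ne0$ and all $x,\xi$,
\[
|J_B(x)\xi-J_B(y)\xi|\le12\|B\|\,|\xi|\,|x-y|/|y| .
\]
For symmetric $G$, we have $J_G(x_t)=G-\phi_tI-2u_tg_t^\T$.
\end{lemma}

The next lemma is the reason that the eigengap disappears from the step size. It bounds the error caused by disagreement by a small fraction of the \emph{current} averaged update, plus transient terms. We apply it to a trajectory, to the difference of two trajectories, and to the derivative of a trajectory.

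\begin{lemma}\label{lem:rel}
Assume~\eqref{eq:theta}. Let the nodes start from a common $x_0\ne0$ with inputs $h_i^{(t)}=F_i^{(t)}(x_i^{(t)})$, where the maps $F_i^{(t)}$ are $\ell$-Lipschitz and vanish at $0$.

(a) We have $|x_{t+1}-x_t|\le|x_t|/(8\tau)$ for all $t$.

(b) Let $R_i^{(t)}$ also be $\ell$-Lipschitz maps that vanish at $0$, with average $\bar R^{(t)}$. Suppose that, as stacks over $i$,
\[
\|F^{(t)}(x_t)-R^{(t)}(x_t)\|\le b_t|x_t|,\qquad\|R^{(t+1)}(x_t)-R^{(t)}(x_t)\|\le c_t|x_t| .
\]
Then $x_{t+1}=x_t+\alpha(\bar R^{(t)}(x_t)+e_t)$, where
\begin{align}
\max\{|e_t|,\ \ell\|v^{(t)}\|\}&\le3\theta^2|\bar R^{(t)}(x_t)|+\omega_t|x_t|,\label{eq:rel}\\
\omega_t&=b_t+\theta\ell\varsigma^t+2\theta\sum_{s<t}\varsigma^{t-1-s}\Big(\frac{b_s}\tau+c_s\Big).\label{eq:omega}
\end{align}
\end{lemma}

Lemmas~\ref{lem:lip} and~\ref{lem:rel} are proved in Appendices~\ref{app:lip} and~\ref{app:rel}.

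\textbf{\textit{Setup for the induction on $k$.}} Column $k$ does not influence the earlier columns. Condition on their starting points, and suppose that their directions converge at every node to orthonormal eigenvectors $q_1,\dots,q_{k-1}$ for $\lambda_1,\dots,\lambda_{k-1}$. Drop the index $k$ and count time from iteration $(k-1)T_0$. Definition~\ref{def} is unaffected, since the earlier inputs of this column are zero. The input at node $i$ is $f_{B_i^{(t)}}(x_i^{(t)})$, where
\[
B_i^{(t)}=\Pi(x_{i,k-1}^{(t)})\cdots\Pi(x_{i,1}^{(t)})C_i\ \longrightarrow\ B_i=\Pi(q_{k-1})\cdots\Pi(q_1)C_i .
\]
All these matrices have norm at most $L$. The average of the $B_i$ is
\[
G=C-\sum_{j<k}\lambda_jq_jq_j^\T .
\]
Its largest eigenvalue is $\lambda_k>0$, which is at distance at least $\Delta$ from all different eigenvalues. Each corresponding eigenvector is an eigenvector of $C$ orthogonal to $q_1,\dots,q_{k-1}$.

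Apply Lemma~\ref{lem:rel} with $R_i^{(t)}=f_{B_i}$, $c_t=0$, and
\begin{equation}\label{eq:bt}
b_t=\Big(\frac1M\sum_i\|B_i^{(t)}-B_i\|^2\Big)^{1/2}\le L\sum_{j<k}\Big(\frac1M\sum_i\big|[x_{i,j}^{(t)}]-q_j\big|^2\Big)^{1/2}.
\end{equation}
The inequality follows by telescoping the product and using~\eqref{eq:unit}. Then $\bar R^{(t)}=f_G$, so the average satisfies the recursion of Theorem~\ref{thm:aux}. For $k=1$ we have $G=C$ and $b_t=0$.

\begin{theorem}\label{thm:rate}
Run Algorithm~\ref{alg} with any $T_0\ge0$ and
\[
\alpha\le\frac{\sqrt{1-\beta}}{3072\,L}.
\]
More generally, use any communication step with mixing constant $\chi$ and any $\alpha\le1/(64L\chi)$. Then, almost surely, there are orthonormal vectors $q_1,\dots,q_K$ with $Cq_k=\lambda_kq_k$ and numbers $r_k>0$ such that, for all $i$ and $k$,
\[
|x_{i,k}^{(t)}-r_kq_k|=O\big((1-\alpha\Delta/2)^t\big).
\]
\end{theorem}

With $L=\max_i\|C_i\|\le\lambda_1'$, this range of step sizes exceeds~\eqref{eq:old} on every instance, by a factor of at least $\frac1{38}(K+5)(K+6)(\lambda_1/\Delta)\gamma^{-3/2}$.

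\begin{proof}
Take $\theta=1/16$ and assume the claim for the columns before $k$. Then $b_t=O(\rho^t)$, and hence $\omega_t=O(\rho^t)$. By Theorem~\ref{thm:aux} and~\eqref{eq:rel}, for every $x_0\ne0$ all nodes converge to a common nonzero eigenvector of $G$. If its eigenvalue is $\lambda_k$, the error is $O(\rho^t)$. It remains to show, for each eigenvalue $\nu<\lambda_k$ of $G$, that the starting points leading to $\nu$ form a Lebesgue null set.

Put $H=G-\nu I$. Let $\delta$ be the smallest positive eigenvalue of $H$, let $q$ be a corresponding unit eigenvector, and put $r=10^{-5}\delta/L$. For an integer $T$ and a nonzero $y\in\ker H$, let $S$ be the set of starting points for which
\[
|x_i^{(t)}-y|\le r|y|\qquad\text{for all $i$ and all $t\ge T$}.
\]
The iterates are continuous in $x_0$, so $S$ is closed. Countably many such sets cover the starting points leading to $\nu$. It therefore suffices to show that $S$ is null.

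Consider trajectories $x$ and $\tilde x$ from two distinct points of $S$, and put $\xi_t=\tilde x_t-x_t$. By linearity, their difference is generated by the same communication step from the maps
\[
F_i^{(t)}(\xi)=f_{B_i^{(t)}}(x_i^{(t)}+\xi)-f_{B_i^{(t)}}(x_i^{(t)}).
\]
Apply Lemma~\ref{lem:rel} to it with $R_i^{(t)}=J_{B_i}(y)$, whose average is $J_G(y)=H$. For $t\ge T$, the segment from $x_i^{(t)}$ to $x_i^{(t)}+\xi_t$ stays within $3r|y|$ of $y$. By Lemma~\ref{lem:lip}, the first hypothesis of part (b) holds with $4b_t+36Lr$ in place of $b_t$ for $t\ge T$, and with $2\ell$ for $t<T$. The second holds with $c_t=0$. The resulting sequence~\eqref{eq:omega} has upper limit at most $(1+8\theta)36Lr<\delta/1000$. So there is a time $T'\ge T$, the same for all pairs in $S$, such that
\begin{equation}\label{eq:diff}
\xi_{t+1}=\xi_t+\alpha(H\xi_t+e_t'),\qquad|e_t'|\le\tfrac1{80}|H\xi_t|+\tfrac\delta{1000}|\xi_t|\qquad(t\ge T').
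\end{equation}

Let $\tilde H=H-\frac\delta{100}I$ and $Q(\xi)=\xi^\T\tilde H\xi$. Since $H^2\succeq\delta H$,
\[
|H\xi|^2\ge\delta Q(\xi)+\delta^2|\xi|^2/100 .
\]
Suppose $Q(\xi_t)>0$ for some $t\ge T'$. Then $\delta|\xi_t|\le10|H\xi_t|$. Consequently $|e_t'|\le|H\xi_t|/40$ and $|\tilde H\xi_t-H\xi_t|\le|H\xi_t|/10$. Using~\eqref{eq:diff} and $\alpha\|\tilde H\|\le1/32$, we obtain
\[
Q(\xi_{t+1})-Q(\xi_t)\ge\alpha|H\xi_t|^2\Big(2\big(1-\tfrac1{40}-\tfrac{41}{400}\big)-\tfrac1{32}\big(\tfrac{41}{40}\big)^2\Big)\ge\alpha|H\xi_t|^2\ge\alpha\delta Q(\xi_t).
\]
By induction $Q(\xi_t)\to\infty$, which contradicts $|\xi_t|\le2r|y|$. Hence $Q(\xi_{T'})\le0$. Since $Q(q)>0$, the vector $\xi_{T'}$ is not a nonzero multiple of $q$.

The image of $S$ under $x_0\mapsto x_{T'}$ thus meets each line parallel to $q$ in at most one point. This image is $\sigma$-compact, so it is null by Fubini's theorem. Lemma~\ref{lem:rel}(a), applied to the difference, gives $|\xi_{T'}|\ge(7/8)^{T'}|\xi_0|$. So $S$ is a Lipschitz image of a null set in $\R^d$, and is null. The starting point of column $k$ has a density and is independent of the earlier columns, which completes the induction.
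\end{proof}

\subsection{The Number of Rounds from a Random Start}
Theorem~\ref{thm:rate} does not say how long the iterates may linger near a wrong eigenvector. A direct perturbation argument does not settle this, because the error accumulated along $q_k$ can far exceed the initial overlap, which is about $d^{-1/2}$. We show instead that the accumulated error varies slowly with the starting point, so that it rarely cancels that overlap.

Keep the setup for column $k$, and suppose that
\begin{equation}\label{eq:small}
b_t\le\theta^2\Delta\rho^t\qquad\text{for all }t\ge0.
\end{equation}
By~\eqref{eq:omega} and $\rho-\varsigma\ge1/(8\tau)$, we may replace $\omega_t$ by the decreasing upper bound
\begin{equation}\label{eq:omega2}
\omega_t=\theta\ell\varsigma^t+2\theta^2\Delta\rho^t,\qquad\text{for which}\qquad b_t\le\omega_t\le L\rho^t,\qquad\alpha\sum_{t\ge0}\omega_t\le8\theta^2 .
\end{equation}

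\begin{lemma}\label{lem:escape}
There is an absolute constant $c_0\in(0,1/256]$ with the following property. Let $p\in(0,1)$, let $T\ge1$ be an integer, and let $\Lambda\ge\max\{\log(5d/p),\log(2+\alpha LT)\}$. Assume~\eqref{eq:theta}, \eqref{eq:small}, and $\theta^2\Lambda\le c_0$. Then, with probability at least $1-p$ over $x_0\sim\mathcal N(0,I_d)$,
\[
\lambda_k-\phi_t\le\frac{5\Lambda}{\alpha T}\qquad\text{for all }t\ge T .
\]
\end{lemma}

The proof is in Appendix~\ref{app:escape}. For $k=1$, condition~\eqref{eq:small} is automatic, and the lemma is a guarantee that involves no eigengap.

\begin{theorem}\label{thm:finite}
There are absolute constants $c_1,c_2>0$ with the following property. Let $p\in(0,1)$ and $\Lambda\ge4\log(5dK\kappa/p)$. Run Algorithm~\ref{alg}, or its version with any other step of mixing constant $\chi$, with
\[
\alpha\le\frac{c_1}{L\chi\sqrt\Lambda},\qquad T_0\ge\frac{c_2\Lambda}{\alpha\Delta}.
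\]
With probability at least $1-p$, there are orthonormal vectors $q_1,\dots,q_K$ with $Cq_k=\lambda_kq_k$ such that
\begin{equation}\label{eq:finite}
\Big(\frac1M\sum_i\big|[x_{i,k}^{(t)}]-q_k\big|^2\Big)^{1/2}\le(1-\alpha\Delta/2)^{t-kT_0}\qquad\text{for all $k\le K$ and $t\ge kT_0$}.
\end{equation}
In particular, with the largest allowed $\alpha$ and the smallest allowed $T_0$, GO-PCA reaches error $\epsilon\in(0,1)$ within
\[
O\Big(\frac{\kappa\sqrt\Lambda}{\sqrt{1-\beta}}\Big(K\Lambda+\log\frac1\epsilon\Big)\Big)
\]
rounds, with an absolute implied constant.
\end{theorem}

\begin{proof}
Take $\theta=\sqrt{c_0/\Lambda}$ and $c_1=\sqrt{c_0}/4$, so that~\eqref{eq:theta} holds. We prove~\eqref{eq:finite} by induction on $k$, with an extra factor $\theta^2/(K\kappa)$ on the right side, and with conditional failure probability at most $p/K$ for each column.

Suppose this stronger bound holds for the earlier columns, and count time from the start of column $k$. Then~\eqref{eq:bt} implies~\eqref{eq:small}. Put $T=\lceil35\Lambda/(\alpha\Delta)\rceil$. Since $\Lambda\ge4\log(5\kappa)$, we have $\log(2+\alpha LT)\le\log(36\Lambda\kappa)\le\Lambda$. By Lemma~\ref{lem:escape}, with probability at least $1-p/K$,
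\[
0\le D_t:=\lambda_k-\phi_t\le\Delta/7\qquad\text{for all }t\ge T .
\]
On this event,~\eqref{eq:contract} holds with $\delta=\Delta$ for all $t\ge T$. Since $\omega_t\le L\rho^t$ and $\rho^2-(1-1.2\alpha\Delta)\ge0.2\alpha\Delta$,
\[
D_t\le(\Delta+70L^2/\Delta)\rho^{2(t-T)}.
\]
Moreover $|g_t|^2\le|(\lambda_kI-G)u_t|^2\le LD_t$, so $|g_t|+\omega_t\lesssim L\sqrt\kappa\,\rho^{t-T}$. By~\eqref{eq:unit} and~\eqref{eq:rel},
\[
|u_{t+1}-u_t|\lesssim\alpha L\sqrt\kappa\,\rho^{t-T},\qquad\|v^{(t)}\|/|x_t|\lesssim\sqrt\kappa\,\rho^{t-T}.
\]
Thus $u_t$ converges to a unit vector $q_k$, which is a leading eigenvector of $G$ because $D_t\to0$. Summing the first bound and using the second, we find that the left side of~\eqref{eq:finite} is $\lesssim\kappa^{3/2}\rho^{t-T}$.

Finally, $\log(K\kappa^{5/2}/\theta^2)\lesssim\Lambda$. So, if $c_2$ is large enough, then $T_0\ge T$ and the error is at most $\theta^2(K\kappa)^{-1}\rho^{t-T_0}$ for $t\ge T_0$. This is the induction claim for column $k$ in its shifted time.
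\end{proof}

By Lemma~\ref{lem:mix}(c), both theorems extend to directed and time-varying networks whose weights are doubly stochastic and contract disagreement by the factor $\beta$ in each round.

\section{Two Examples Concerning FAST-PCA}\label{sec:examples}
In this section $K=1$, $d=2$, and the communication step is~\eqref{eq:gt}, so the algorithm is exactly FAST-PCA. The vectors $q_1,q_2$ are the standard basis. Theorem~\ref{thm:rate} allows $\alpha=\gamma/(512L)$ and gives the rate $1-\gamma/(1024\kappa)$. The first example shows that this is optimal up to the constant, even if $\Delta$ is known.

\begin{proposition}
Let $\beta\in[1/2,1)$ and $0<\Delta\le L/6$. There are two instances with parameters $L,\Delta,\beta$ on the same network with the following properties. In the first, the solution is a linearly unstable fixed point whenever $\alpha>4\gamma/L$. In the second, the angle to $q_1$ contracts asymptotically by the factor $|1-\alpha\Delta|$.
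\end{proposition}

\begin{proof}
Take a path on three nodes with weight $\gamma$ on both edges. Then $W$ has eigenvalues $1,\beta,3\beta-2$, and $(1,0,-1)$ is an eigenvector for $\beta$. Put $j=(L-3\Delta)/2\ge L/4$, and let
\[
C_1=C_3=\diag(0,j),\qquad C_2=\diag(L,0),\qquad\text{so that}\qquad C=\diag(L/3,L/3-\Delta).
\]
Linearize at $x_i=q_1$, $s_i=0$, and perturb the second coordinates of $x$ and $s$ along $(1,0,-1)$. With $a=(1+\beta)/2$, the amplitudes obey $x^+=ax+\alpha s$ and $s^+=as+j(x^+-x)$. This map has determinant $a^2+\alpha j\ge1-\gamma+\alpha L/4>1$.

For the second instance, give every node the matrix $C$. All nodes then run Krasulina's method. The tangent of the angle to $q_1$ is multiplied in each iteration by $\frac{1+\alpha(\lambda_2-\phi_t)}{1+\alpha(\lambda_1-\phi_t)}$, which tends to $1-\alpha\Delta$ as $\phi_t\to\lambda_1$.
\end{proof}

Theorem~2 of~\cite{fastpca} asserts convergence to a multiple of $q_1$ from \emph{every} unit vector $x_0$ with $q_1^\T x_0\ne0$. Its proof treats Krasulina's map as a global contraction toward the limit, which fails near the other eigenvectors. The second example shows that the assertion itself is false, and explains why our theorems use a random start.

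\begin{proposition}
Let $M=2$, $W=\one\one^\T/2$, $C_1=\left(\begin{smallmatrix}5&1\\1&2\end{smallmatrix}\right)$ and $C_2=\left(\begin{smallmatrix}3&-1\\-1&2\end{smallmatrix}\right)$, so that $C=\diag(4,2)$. For every sufficiently small $\alpha>0$, there is a unit vector $x_0$ with $q_1^\T x_0\ne0$ from which FAST-PCA converges to a multiple of $q_2$.
\end{proposition}

\begin{proof}
Here $\tau=4$ (see Appendix~\ref{app:mix}), so Theorem~\ref{thm:aux} applies with $\omega_t=O((15/16)^t)$, uniformly in $x_0$ and small $\alpha$.

We first show that the trajectory from $x_0=q_2$ converges to a multiple of $q_1$. Put $n=\lceil48\log(1/\alpha)\rceil$, and let $\tilde O$ hide powers of $n$. For $t\le n$, induction in Definition~\ref{def} gives $x_i^{(t)}=q_2+\tilde O(\alpha)$. Hence $h_i^{(t)}=\pm q_1+\tilde O(\alpha)$, with the upper sign at node $1$. Since $\Psi_{t,0}$ acts on $(1,-1)$ as multiplication by $t2^{1-t}$, we get
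\[
x_i^{(t)}=q_2\pm\alpha t2^{1-t}q_1+\tilde O(\alpha^2).
\]
The numbers $q_1^\T J_{C_i}(q_2)q_1$ are $3$ and $1$. So the $q_1$-component of the average input is $\alpha t2^{1-t}+\tilde O(\alpha^2)$. Summing over $t<n$ gives $q_1^\T x_n=4\alpha^2+\tilde O(\alpha^3)$, and therefore $\phi_n=2+(32+o(1))\alpha^4$. By~\eqref{eq:ascent}, $\phi_t$ can fall by at most $14\alpha\sum_{t\ge n}\omega_t^2=O(\alpha^7)$ afterwards. Its limit exceeds $2$, so it equals $4$.

Let $U_+$ and $U_-$ be the sets of unit starting points whose limit is a positive, respectively negative, multiple of $q_1$. A point lies in $U_\pm$ if and only if, at some time $m$,
\[
\phi_m-14\alpha\sum_{t\ge m}\omega_t^2>3\qquad\text{and}\qquad\pm q_1^\T x_m>0 .
\]
Indeed, these conditions force $|q_1^\T u_t|>1/\sqrt2$ for all $t\ge m$, and relative steps of size at most $1/8$ cannot then change the sign. Thus $U_+$ and $U_-=-U_+$ are open and disjoint, and their union contains $\pm q_2$. The circle is connected, so some unit vector lies in neither set. It differs from $\pm q_2$, and by Theorem~\ref{thm:aux} its limit is a multiple of $q_2$.
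\end{proof}

\section{Conclusion}\label{sec:conc}
We have shown that one message per iteration suffices to compute the principal components over a network at the linear rate $1-\Omega(\sqrt{1-\beta}\,\Delta/L)$, with a step size chosen from $L$ and $\beta$ alone. We have also bounded the number of rounds from a random start. The paper is theoretical, and its constants are not optimized. It remains open whether the non-asymptotic bound holds without staggered starts or without the factor $\sqrt\Lambda$. Our results for $K\ge2$ use the pseudo-gradient~\eqref{eq:pg}, and we have not determined the admissible step sizes for the classical Gram--Schmidt version in~\cite{fastpca}.

\appendices

\section{Proof of Lemma~\ref{lem:mix}}\label{app:mix}
In all three cases, the recursion for the average follows from double stochasticity. In (a) and (b), $\Phi_{t,s}=\Phi_j$ depends only on $j=t-1-s$. If $\|\Phi_j\|\le\Gamma\sigma^j$ and $\sum_j\Phi_j=0$, then $\Psi_{t,s}=-\sum_{j\ge t-s}\Phi_j$ satisfies its bound as well. By symmetry, it suffices to check these two facts on an eigenvector of $W$ orthogonal to $\one$, with eigenvalue $w\in[-\beta,\beta]$.

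(a) Put $n=(1-w)/2$ and $b=\sqrt\gamma/4$. Then $\mu=1-2b$, $b\le1/4$, and $8b^2\le n\le1$. Taking $z$-transforms in Algorithm~\ref{alg} gives
\[
\sum_{j\ge0}\Phi_jz^{-j-1}=\frac{(z-1)(z-\mu)}{P(z)},\qquad P(z)=(z-1)^2(z-\mu)+nz(z-1+b).
\]
The value $P(1-\delta)=\delta^2(2b-\delta)+n(1-\delta)(b-\delta)$ is positive at $\delta=b$. At $\delta=4b/3$ it is at most $\frac{bn}3(\frac49-\frac23)<0$. So $P$ has a root $z_0=1-\delta$ with $b<\delta<4b/3$.

Write $P(z)=(z-z_0)P_2(z)$ with $P_2(z)=z^2-sz+r^2$, where $r=\sqrt{\mu/z_0}$. Then
\[
1-r^2=\frac{2b-\delta}{1-\delta}\in\Big[\frac{2b}3,\frac{4b}3\Big],\qquad\text{so}\qquad r\ge\frac45,\qquad\frac b3\le1-r\le b .
\]
Also $P_2(1)=nb/\delta\in[3n/4,n]$, so $2r-s=P_2(1)-(1-r)^2\in[5n/8,n]$. Hence $0<s<2r$, and the roots $z_\pm$ of $P_2$ are complex conjugates of modulus $r$. They satisfy
\[
|z_+-z_-|^2=(2r-s)(2r+s)\ge n,\qquad|z_\pm-1|^2=P_2(1)\le n,\qquad|z_\pm-z_0|\ge\sqrt n/2 .
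\]
Furthermore, $|z_\pm-\mu|\le|z_\pm-z_0|+b\le(1+2^{-1/2})|z_\pm-z_0|$. So the residues of the transform at $z_\pm$ have modulus at most $1+2^{-1/2}$. The residue at $z_0$ has modulus $\delta(2b-\delta)/|z_+-z_0|^2\le4b^2/n\le1/2$.

All three poles have modulus at most $1-b/3$, so $|\Phi_j|\le4(1-b/3)^j$. The transform vanishes at $z=1$, so $\sum_j\Phi_j=0$. Take $\Gamma=4$ and $\tau=3/b=12/\sqrt\gamma$.

(b) Put $a=(1+w)/2\in[0,1-\gamma/2]$ and $h^{(-1)}=0$. Unrolling~\eqref{eq:gt} gives
\[
v^{(t)}=\alpha\sum_{s<t}(t-s)a^{t-1-s}\big(h^{(s)}-h^{(s-1)}\big).
\]
Thus $\Psi_{t,s}=(t-s)a^{t-1-s}$, $\Phi_j=a^j-j(1-a)a^{j-1}$, and $\sum_j\Phi_j=0$. The binomial theorem gives $|\Phi_j|\le2(a+\frac{1-a}2)^j\le2(1-\gamma/4)^j$. Take $\Gamma=2$ and $\tau=4/\gamma$.

(c) Put $m=t-s$, $a=1-\gamma/2$, and $\tau=4/\gamma$. The same unrolling expresses $\Psi_{t,s}$ on $\one^\perp$ as a sum of $m$ products, each of $m-1$ matrices $(I+W_r)/2$. Hence $\|\Psi_{t,s}\|\le ma^{m-1}\le\tau(a+1/\tau)^m=\tau\sigma^m$. Since $\Phi_{t,s}=\Psi_{t,s}-\Psi_{t,s+1}$, we may take $\Gamma=2\tau$. \qed

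\section{Proof of Lemma~\ref{lem:lip}}\label{app:lip}
For $x\ne0$ and $u=[x]$, differentiation gives
\[
J_B(x)=B-(u^\T Bu)I-uu^\T(B+B^\T)\Pi(u).
\]
This yields the formula for symmetric $G$ and the bound $\|J_B(x)\|\le4\|B\|$. Since $f_B$ is continuous at $0$, it is $4\|B\|$-Lipschitz. By~\eqref{eq:unit}, the displayed expression is $6\|B\|$-Lipschitz as a function of the unit vector $u$. A second use of~\eqref{eq:unit} proves the claimed inequality for $x\ne0$. For $x=0$, its left side is at most $5\|B\||\xi|$ and its right side is $12\|B\||\xi|$. \qed

\section{Proof of Lemma~\ref{lem:rel}}\label{app:rel}
(a) We show by induction that $\|v^{(t)}\|\le|x_t|/8$. This holds at $t=0$. If it holds for all $s<t$, then for these $s$,
\[
\|h^{(s)}\|\le\tfrac98\ell|x_s|,\qquad|x_{s+1}-x_s|\le\frac{9\theta}{8\tau}|x_s|\le\frac{|x_s|}{8\tau}.
\]
With $c=1-1/(8\tau)$, we get $|x_s|\le c^{s-t}|x_t|$. Therefore
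\[
\|v^{(t)}\|\le\frac{9\theta}{8\tau}|x_t|\sum_{j\ge0}\sigma^jc^{-j-1}=\frac97\theta|x_t|\le\frac{|x_t|}8 .
\]

(b) Let $r^{(t)}$ be the stack $R^{(t)}(x_t)$, with $r^{(-1)}=0$, and put $a_t=|\bar R^{(t)}(x_t)|$. Summation by parts gives
\[
v^{(t)}=\alpha\sum_{s<t}\Phi_{t,s}\big(h^{(s)}-r^{(s)}\big)+\alpha\sum_{s<t}\Psi_{t,s}\big(r^{(s)}-r^{(s-1)}\big).
\]
Hence $\ell\|v^{(t)}\|\le E_t$, where
\[
E_t=\frac\theta\tau\sum_{s<t}\sigma^{t-1-s}\|h^{(s)}-r^{(s)}\|+\theta\sum_{s\le t}\sigma^{t-s}\|r^{(s)}-r^{(s-1)}\| .
\]
Put $U_t=E_t+b_t|x_t|$ and $Z_t=\|r^{(t+1)}-r^{(t)}\|$. The hypotheses give
\[
|e_t|\le\|h^{(t)}-r^{(t)}\|\le U_t,\qquad Z_t\le\ell|x_{t+1}-x_t|+c_t|x_t|\le\frac\theta\tau(a_t+U_t)+c_t|x_t| .
\]
We also have $E_{t+1}\le\sigma E_t+\frac\theta\tau U_t+\theta Z_t$ and $a_{t+1}\ge a_t-Z_t$. Since $\theta+3\theta^2\le\frac32\theta\le\frac12$,
\begin{align*}
E_{t+1}-3\theta^2a_{t+1}&\le\sigma E_t-3\theta^2a_t+\frac\theta\tau U_t+\frac32\theta Z_t\\
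&\le\Big(1-\frac1{2\tau}\Big)(E_t-3\theta^2a_t)+\frac32\theta\Big(\frac{b_t}\tau+c_t\Big)|x_t| .
\end{align*}
Let $Y_t=(E_t-3\theta^2a_t)_+/|x_t|$. Taking positive parts and using (a), we obtain
\[
Y_{t+1}\le\varsigma Y_t+2\theta(b_t/\tau+c_t).
\]
Also $Y_0\le\theta\|r^{(0)}\|/|x_0|\le\theta\ell$. Thus $U_t\le3\theta^2a_t+(Y_t+b_t)|x_t|\le3\theta^2a_t+\omega_t|x_t|$. \qed

\section{Proof of Lemma~\ref{lem:escape}}\label{app:escape}
The case $d=1$ is trivial, so let $d\ge2$. Put $A=\lambda_kI-G\succeq0$, and let $q$ be a unit vector with $Aq=0$. Write $x_0=y+sq$ with $y\perp q$, and condition on $y\ne0$. The variable $s$ is standard normal, and we regard the trajectory as a function of $s$. By Lemma~\ref{lem:rel}(a), $x_t$ never vanishes. Define
\[
D_t=\lambda_k-\phi_t=u_t^\T Au_t,\qquad N_t=\prod_{j<t}(1+\alpha D_j),\qquad N_*=e^{2\Lambda}.
\]
Let $n=n(s)$ be the largest $t\le T$ with $N_t\le N_*$. We will show that $n=T$ with probability at least $1-p$. The constants hidden by $\lesssim$ below do not depend on $c_0$.

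\textit{Step 1: bounds along one trajectory.} Since $\log(1+a)\ge a/2$ on $[0,1]$, we have $\alpha\sum_{t<n}D_t\le4\Lambda$. Put $V_t=D_t+14\alpha\sum_{j\ge t}\omega_j^2$. By~\eqref{eq:ascent} and~\eqref{eq:omega2},
\[
0\le V_{t+1}\le V_t-1.4\,\alpha|g_t|^2,\qquad V_0\le2L .
\]
Since $\omega_t$ is decreasing, $\alpha^2\sum_j(j+1)\omega_j^2\le(\alpha\sum_j\omega_j)^2\le64\theta^4$. Hence $\alpha\sum_{t<n}V_t\le5\Lambda$. If $n=T$, the monotonicity of $V_t$ therefore gives the conclusion of the lemma.

With $\tilde V_t=V_t+1/(\alpha T)$, we have
\[
2\alpha|g_t|\le\alpha|g_t|^2/\tilde V_t+\alpha\tilde V_t\le\log(\tilde V_t/\tilde V_{t+1})+\alpha\tilde V_t .
\]
The logarithms sum to at most $\log(1+2\alpha LT)\le2\Lambda$. Together with~\eqref{eq:rel}, this gives
\begin{equation}\label{eq:sums}
\alpha\sum_{t<n}(D_t+|g_t|)\lesssim\Lambda,\qquad\alpha\sum_{t<n}|g_t|^2\lesssim L,\qquad\alpha\sum_{t<n}\frac{|e_t|}{|x_t|}\lesssim\theta^2\Lambda .
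\end{equation}
Since $g_t\perp u_t$,
\[
\frac{|x_{t+1}|^2}{|x_t|^2}-1=2\alpha\frac{u_t^\T e_t}{|x_t|}+\alpha^2\Big|g_t+\frac{e_t}{|x_t|}\Big|^2 .
\]
The absolute values of these quantities sum, over $t<n$, to $\lesssim\theta^2\Lambda+\theta$. For small $c_0$ we conclude that
\begin{equation}\label{eq:norm}
|x_0|/2\le|x_t|\le2|x_0|\quad(t\le n),\qquad\alpha\sum_{t<n}|e_t|\le|x_0| .
\end{equation}

\textit{Step 2: the derivative of the error.} Write $\partial$ for $d/ds$, and put $\xi_t=\partial x_t$. By induction, the iterates at all nodes are Lipschitz and differentiable in $s$. Their derivatives are generated by the same communication step, from the common start $q$ and the maps $F_i^{(t)}=J_{B_i^{(t)}}(x_i^{(t)})$. By our convention for $J_B(0)$, this includes the case $x_i^{(t)}=0$.

Apply Lemma~\ref{lem:rel} to the derivatives, with $R_i^{(t)}=J_{B_i}(x_t)$. The average of these maps is
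\[
J_t=J_G(x_t)=D_tI-A-2u_tg_t^\T .
\]
By Lemma~\ref{lem:lip}, and by~\eqref{eq:rel} for the original trajectory, the hypotheses of part (b) hold with
\[
b_t'=4b_t+12L\frac{\|v^{(t)}\|}{|x_t|}\lesssim\theta^2|g_t|+\omega_t,\qquad c_t'=12L\frac{|x_{t+1}-x_t|}{|x_t|}\lesssim\frac\theta\tau(|g_t|+\omega_t).
\]
The error term in the recursion for $\xi_t$ is $\partial e_t$. Summing~\eqref{eq:omega}, and using $\sum_t\varsigma^t=4\tau$, \eqref{eq:omega2} and~\eqref{eq:sums}, we obtain
\begin{equation}\label{eq:de}
|\partial e_t|\le3\theta^2|J_t\xi_t|+\omega_t'|\xi_t|,\qquad\alpha\sum_{t<n}\omega_t'\lesssim\theta^2\Lambda .
\end{equation}

\textit{Step 3: the rescaled derivative stays near $q$.} Put $\hat x_t=x_t/N_t$ and $\alpha_t=\alpha/(1+\alpha D_t)\in[\alpha/2,\alpha]$. Since $f_G(x_t)=(D_tI-A)x_t$,
\begin{equation}\label{eq:hat}
\hat x_{t+1}=(I-\alpha_tA)\hat x_t+\alpha e_t/N_{t+1}.
\end{equation}
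Let $\zeta_t=\partial\hat x_t$ and $m_t=\partial\log N_t$. Then
\[
\zeta_0=q,\qquad\xi_t=N_t\zeta_t+m_tx_t,\qquad\partial D_t=-2N_t\,g_t^\T\zeta_t/|x_t| .
\]
Differentiating~\eqref{eq:hat}, with $\partial\alpha_t=-\alpha_t^2\,\partial D_t$, gives $|\zeta_{t+1}-(I-\alpha_tA)\zeta_t|\le\pi_t$, where
\[
\pi_t=2\alpha^2|g_t|\,|Au_t|\,|\zeta_t|+\alpha\,\frac{|\partial e_t|+|m_{t+1}|\,|e_t|}{N_{t+1}} .
\]
We claim that, for small $c_0$,
\begin{equation}\label{eq:claim}
\sum_{t<n}\pi_t\le\tfrac12 .
\end{equation}
Suppose that $\sum_{t<j}\pi_t\le1/2$ for some $j<n$. We show that $\sum_{t\le j}\pi_t\le1/2$.

The matrices $I-\alpha_tA$ are commuting contractions that fix $q$. Hence $|\zeta_t|\le3/2$ for $t\le j$. The product of $A$ with $i$ of these matrices has norm at most
\[
\max_{0\le a\le L}ae^{-\alpha ai/2}\le\frac{2L}{1+\alpha Li}.
\]
The sum of these bounds over $i<T$ is $\lesssim\Lambda/\alpha$. Unrolling the recursion for $\zeta_t$ and using $Aq=0$ gives the first of the estimates
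\begin{equation}\label{eq:zeta}
\alpha\sum_{t\le j}|A\zeta_t|\lesssim\Lambda,\qquad\alpha\sum_{t\le j}\zeta_t^\T A\zeta_t\lesssim1 .
\end{equation}
For the second, sum $|\zeta_{t+1}|^2\le|\zeta_t|^2-\alpha_t\zeta_t^\T A\zeta_t+4\pi_t$ over $t<j$, and bound the term $t=j$ by $9\alpha L/4$.

Since $g_t=(D_tI-A)u_t$, the Cauchy--Schwarz inequality for the form $A$ gives, for $t\le j$,
\[
|g_t^\T\zeta_t|\le\tfrac32D_t+\sqrt{D_t\,\zeta_t^\T A\zeta_t}\le2D_t+\zeta_t^\T A\zeta_t .
\]
Now use $\alpha D_tN_t=N_{t+1}-N_t$, \eqref{eq:norm} and~\eqref{eq:zeta}. For $i\le j+1$, they give
\[
|m_i|\le\alpha\sum_{t<i}|\partial D_t|\lesssim\frac\alpha{|x_0|}\sum_{t<i}N_t\big(D_t+\zeta_t^\T A\zeta_t\big)\lesssim\frac{N_i}{|x_0|}.
\]
Because $J_tx_t=|x_t|g_t$, it follows for $t\le j$ that
\[
|\xi_t|\lesssim N_t,\qquad|J_t\xi_t|\lesssim N_t\big(|A\zeta_t|+D_t+|g_t|\big).
\]
By~\eqref{eq:sums}--\eqref{eq:de} and~\eqref{eq:zeta}, the second terms of $\pi_t$ sum, over $t\le j$, to $\lesssim\theta^2\Lambda$. For the first terms, $|Au_t|^2\le LD_t$ gives
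\[
\alpha^2\sum_{t\le j}|g_t|\,|Au_t|\le\alpha\Big(\alpha\sum_{t\le j}|g_t|^2\Big)^{1/2}\Big(L\alpha\sum_{t\le j}D_t\Big)^{1/2}\lesssim\alpha L\sqrt\Lambda\le\theta\sqrt\Lambda .
\]
Thus $\sum_{t\le j}\pi_t\lesssim\sqrt{c_0}$, which is at most $1/2$ for small $c_0$. This proves~\eqref{eq:claim} by induction.

\textit{Step 4: few starting points are slow.} Define the locally Lipschitz function
\[
\Theta(s)=s+\alpha\sum_{t<T}q^\T e_t\,\Big(\frac1{N_{t+1}}-\frac1{N_*}\Big)_+ .
\]
The terms with $t\ge n(s)$ vanish in a neighborhood of $s$. For almost every $s$, the derivative of each remaining term of the sum, including the factor $\alpha$, has modulus at most $\pi_t$. By~\eqref{eq:claim}, $\Theta'\ge1/2$ almost everywhere on $\R$.

Since $q^\T A=0$, equation~\eqref{eq:hat} gives
\[
\Theta(s)=\frac{q^\T x_n}{N_n}-\frac\alpha{N_*}\sum_{t<n}q^\T e_t .
\]
If $n<T$, then $N_n>N_*/2$, and~\eqref{eq:norm} implies $|\Theta(s)|\le5|x_0|/N_*$. Put $R=\sqrt{2d/p}$. The values of $s$ for which $n<T$ and $|x_0|\le R$ thus lie in an interval of length at most $20R/N_*$. Since $N_*\ge25d^2/p^2$, this interval has Gaussian measure at most $8R/N_*\le p/2$. Finally, $\Pr(|x_0|>R)\le p/2$ by Markov's inequality. Hence $\Pr(n<T)\le p$. \qed

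\end{document}
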